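\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bU}{\overline{\mathcal{U}}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\indic}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\er}{\mathrm{er}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Lft}{\mathrm{Left}}
\newcommand{\Rgt}{\mathrm{Right}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newenvironment{prfsk}{\begin{proof}[Proof sketch]}{\end{proof}}

\title{A Theory of Optimistic Online Learning against\\ Oblivious Distributionally Constrained Adversaries}
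\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the binary concept classes all of whose subclasses can be learned online without knowing the constraint on the adversary. An oblivious adversary draws each instance from some distribution in a family $\cU$. A learner is \emph{optimistic} if it has sublinear regret for every $\cU$ for which a learner tailored to $\cU$ does. \citet{BK25} asked whether optimistic learners always exist, and whether their characterization of the learnable families extends beyond finite VC dimension. We show that one combinatorial configuration, an \emph{infinite VC-star}, decides both questions. If a class does not contain it, both answers are positive for every subclass, and an algorithm based on empirical risk minimization is optimistic. If a class contains it, both answers are negative for some countable subclass. The same configuration decides whether learnability implies uniform convergence. We also classify the cost of not knowing $\cU$. On families that can be learned at a polynomial rate, and in the worst case over subclasses, there are four regimes for the regret: $\widetilde O(\sqrt T)$, $T/(\log T)^{\Theta(1)}$, sublinear but arbitrarily close to linear, and linear.
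\end{abstract}

\section{Introduction}

Every learning guarantee rests on an assumption about the data, and the algorithm is often designed with that assumption in hand. The weakest possible assumption is that learning can be done at all. \citet{Han21} calls this the optimist's assumption, and asks when a single algorithm succeeds under it. We study this question for online classification with a constrained adversary \citep{RST11}. In round $t$ an instance $x_t$ is drawn from a distribution $\mu_t$, the learner predicts its label, and the label $y_t\in\{0,1\}$ is revealed. The adversary fixes the distributions and the labeling rules before the game starts. Its only restriction is that each $\mu_t$ belongs to a family $\cU$. The learner competes with a concept class $\cH$, and the pair $(\cH,\cU)$ is \emph{learnable} if some learner has regret $o(T)$ over $T$ rounds.

This model contains the classical ones. When $\cU$ contains all distributions, learnability means finite Littlestone dimension \citep{Lit88,BPS09}. When $\cU$ is a single distribution, it means finite covering numbers \citep{BI91}. Smoothed online learning \citep{HRS24} lies in between. For general $\cU$, \citet{BK25} found two necessary conditions: uniformly bounded covering numbers, and bounded depth of certain trees of distributions. They proved that these conditions are sufficient for classes of finite VC dimension, and left the case of infinite VC dimension open.

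The definition of learnability lets the learner depend on $\cU$. \citet{BK25} call a learner \emph{optimistic} for $\cH$ if it succeeds under every $\cU$ for which $(\cH,\cU)$ is learnable. They constructed such learners for classes of VC dimension one and for linear classifiers. They left open whether optimistic learners always exist, and suggested that this could be true against oblivious adversaries. We address the following questions.
\begin{itemize}
\item Which restrictions on a concept class guarantee an optimistic learner?
\item Under which restrictions do the two conditions of \citet{BK25} characterize learnability?
\item How much regret does the learner pay for not knowing $\cU$?
\end{itemize}

The first two questions have the same answer. The obstruction is a sequence of larger and larger finite sets, each of which can be labeled arbitrarily while the labels of all the others stay fixed. We call it an infinite VC-star. Every class of finite VC dimension avoids it. So do some natural classes of infinite VC dimension, such as the monotone classifiers on $\nats^d$. The main step is a structure theorem: if a pair satisfies the two conditions but lacks uniform convergence, then the class contains an infinite VC-star.

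Our characterization concerns a class together with all its subclasses. A criterion stated by forbidden configurations has to take this form, because it passes to subclasses and optimistic learnability does not (Example~\ref{ex:all}). Thus having no infinite VC-star is the weakest sufficient condition that passes to subclasses. We do not decide optimistic learnability for each individual class that contains a VC-star, and we do not treat adaptive adversaries.

Section~\ref{sec:prelim} states the results and Section~\ref{sec:examples} gives examples. Sections~\ref{sec:nostar} and~\ref{sec:star} answer the first two questions for classes without and with an infinite VC-star. Section~\ref{sec:cost} answers the third.

\subsection{More Related Work}

Learning without knowledge of the constraint has been studied mostly for smooth adversaries with an unknown base measure \citep{BRS24,Bla25,VBRS26}. \citet{BSR26} characterize the families $\cU$ under which \emph{all} VC classes are learnable, and give algorithms for those families that do not need to know $\cU$. An optimistic learner for one class must handle many more families, since a family can be benign for that class and hard for others. In the different model of asymptotic consistency under a single data process, \citet{HW24} study optimistic learning for general concept classes. They observe there that the property does not pass to subclasses, and Example~\ref{ex:all} is the analogue for our model.

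An infinite VC-star combines two known notions. With sets of size one it would be an infinite star set in the sense of \citet{HY15}. If only the labels of the \emph{earlier} sets had to stay fixed, it would be a VC-eluder sequence in the sense of \citet{HX24}, which exists whenever the VC dimension is infinite. The difficulty in our structure theorem is to control the labels of the later sets. Its starting point, that failure of uniform convergence produces large shattered subsamples, is classical \citep{VC71,Tal87}.

Our algorithm is related to the online learners of \citet{AADDF23} and \citet{KS24}, which access the class only through an oracle. As in their work, many mistakes force an ordered pattern of hypotheses and examples, which in turn yields a deep tree. This link between orders and trees comes from model theory \citep{Hod97}. Dyadic schedules appear in \citet{KS24} and \citet{Bla25}. Our lower bounds hide one relevant coordinate among many sparse ones. This device goes back to \citet{DKRZ94}, who showed that bounded covering numbers do not imply PAC learnability under a family of distributions; see also \citet{DSS13}.

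\section{Preliminaries and Main Results}\label{sec:prelim}

This section gives the definitions and the two main theorems. The later sections explain the arguments, and Appendix~\ref{app} contains all proofs that are not given in full there.

\paragraph{Model Setting}
Let $\cX$ be a measurable space in which singletons are measurable. A \emph{class} is a nonempty set $\cG$ of measurable functions $\cX\to\{0,1\}$. All classes and subclasses are assumed to be \emph{separable}: there is a countable $\cG_0\subseteq\cG$ such that every member of $\cG$ is the pointwise limit of a sequence in $\cG_0$. This is automatic if $\cG$ or $\cX$ is countable. A \emph{constraint} is a nonempty set $\cU$ of probability measures on $\cX$, and $\bU$ is the set of its finite mixtures. Distances and diameters under a measure $\mu$ refer to $\mu(f\ne g)$.

A learner $\Alg$ knows the horizon $T$. In round $t$ it predicts $1$ with a probability $p_t$ that depends measurably on the earlier examples and on $x_t$. An adversary is a sequence $P_1,\dots,P_T$ of distributions on $\cX\times\{0,1\}$ with marginals in $\cU$, and the examples $(x_t,y_t)\sim P_t$ are independent. With $\er_P(g)=P(g(x)\ne y)$, define
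\[
\Reg_T(\Alg;\cG,\cU)=\sup_{P_1,\dots,P_T}\Big\{\sum_{t=1}^T\E|p_t-y_t|-\inf_{g\in\cG}\sum_{t=1}^T\er_{P_t}(g)\Big\},
\qquad
V_T(\cG,\cU)=\inf_{\Alg}\Reg_T(\Alg;\cG,\cU).
\]
If the adversary and a comparator $g$ are drawn at random before the game, the expected excess loss is still at most $\Reg_T$. This has two consequences. First, $\Reg_T$ is unchanged if labels must be functions of the instances, as in \citet{BK25}: a random label can be written as $\indic{P_t(y=1\mid x)>\theta_t}$ with independent uniform $\theta_t$. Second, $\Reg_T$ is unchanged if the marginals may lie in $\bU$. We write $\cP(\cU)$ for the set of distributions on $\cX\times\{0,1\}$ with marginal in $\bU$.

\begin{definition}[\citealp{BK25}]
The pair $(\cG,\cU)$ is \emph{learnable} if $V_T(\cG,\cU)=o(T)$. A learner $\Alg$ is \emph{optimistic} for $\cG$ if $\Reg_T(\Alg;\cG,\cU)=o(T)$ for every $\cU$ such that $(\cG,\cU)$ is learnable. If such a learner exists, $\cG$ is \emph{optimistically learnable}.
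\end{definition}

Next are the two conditions of \citet{BK25}. We call a pair tame if it meets both.

\begin{definition}\label{def:tame}
An \emph{$\varepsilon$-tree} for $(\cG,\cU)$ is a complete binary tree with a distribution $\mu_v\in\bU$ at each internal node $v$ and a function from $\cG$ on each edge, with the following property. Under $\mu_v$, the functions on the two edges leaving $v$ are at distance at least $\varepsilon$, and each of these two functions is within $\varepsilon/3$ of all functions below its edge. The pair $(\cG,\cU)$ is \emph{tame} if, for every $\varepsilon>0$:
\begin{itemize}
\item[(T1)] there is $M(\varepsilon)<\infty$ such that, under each $\mu\in\bU$, the class $\cG$ can be partitioned into at most $M(\varepsilon)$ cells of diameter at most $\varepsilon$;
\item[(T2)] the $\varepsilon$-trees for $(\cG,\cU)$ have bounded depth.
\end{itemize}
\end{definition}

\begin{definition}
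For independent $x_i\sim\mu$ and independent uniform signs $\sigma_i$, let
\[
R_n(\cG,\mu)=\E\sup_{g\in\cG}\frac1n\sum_{i=1}^n\sigma_ig(x_i),\qquad
\rho_n(\cG,\cU)=\sup_{\mu\in\bU}R_n(\cG,\mu).
\]
The pair $(\cG,\cU)$ has \emph{uniform convergence} if $\rho_n(\cG,\cU)\to0$.
\end{definition}

The configuration in our characterization involves no distributions.

\begin{definition}[VC-star]
An \textbf{infinite VC-star} for $\cH$ consists of disjoint sets $Z_1,Z_2,\ldots\subseteq\cX$ with $|Z_r|=r$, and a \emph{center} $u:\bigcup_rZ_r\to\{0,1\}$, such that the following holds. For every $r$, every labeling of $Z_r$ is realized by some $h\in\cH$ that agrees with $u$ on $Z_q$ for all $q\neq r$.
\end{definition}

\begin{theorem}\label{thm:main}
For every class $\cH$ the following are equivalent.
\begin{itemize}
\item[(a)] $\cH$ has no infinite VC-star.
\item[(b)] Every subclass of $\cH$ is optimistically learnable.
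\item[(c)] For every subclass $\cG\subseteq\cH$ and every $\cU$, the pair $(\cG,\cU)$ is learnable if and only if it is tame.
\item[(d)] For every subclass $\cG\subseteq\cH$, every learnable pair $(\cG,\cU)$ has uniform convergence.
\end{itemize}
When they hold, Algorithm~\ref{alg} is optimistic for every subclass on which it is run.
\end{theorem}

To measure the cost of not knowing the constraint, fix any $\alpha\in(0,1/2)$. We say that $\cU$ is \emph{fast} for $\cG$ if $V_T(\cG,\cU)=O(T^{1-\alpha})$. Constants in $O(\cdot)$ may depend on the class, the constraint and $\alpha$.

\begin{theorem}\label{thm:cost}
Every class $\cH$ falls into exactly one of the following cases.
\begin{enumerate}
\item \textbf{Finite Littlestone dimension.} Every subclass has a learner with regret $O(\sqrt{T\log T})$ under all constraints.
\item \textbf{Infinite Littlestone dimension, finite VC dimension.} For every subclass, Algorithm~\ref{alg} has regret $O(T/(\log T)^{\alpha})$ under every fast constraint. Every learner for $\cH$ has, under some fast constraint, regret at least $\frac12T/(\log_2T)^{\alpha/(1-2\alpha)}$ for all $T=2,4,8,\dots$
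\item \textbf{Infinite VC dimension, no infinite VC-star.} For every subclass, Algorithm~\ref{alg} has regret $o(T)$ under every learnable constraint. For every function $r(T)=o(T)$ there is a subclass for which every learner has, under some fast constraint, regret at least $r(T)$ for infinitely many $T$.
\item \textbf{An infinite VC-star.} There is a subclass for which every learner has, under some fast constraint, regret at least $T/4$ for all $T$.
\end{enumerate}
\end{theorem}

Replacing $\cG$ by its countable subclass $\cG_0$ changes neither regrets nor $\rho_n$, and it preserves tameness and the absence of VC-stars. We therefore take classes to be countable when proving positive results.

We use two known regret bounds, both valid for arbitrary sequences. Exponential weights has regret at most $\sqrt{(T/2)\ln M}$ against $M$ experts \citep[Theorem~2.2]{CL06}. A class of Littlestone dimension $d$ has a learner with regret $O(\sqrt{dT\log T})$ \citep{BPS09}.

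\section{Examples}\label{sec:examples}

A class of finite VC dimension has no infinite VC-star. The first example shows that the converse fails.

\begin{example}
Let $\cH$ be the class of nondecreasing functions $\nats^d\to\{0,1\}$, with $d\ge2$. It shatters every antichain, so its VC dimension is infinite. Suppose that it had an infinite VC-star, and pick one point from each $Z_r$. The center is constant on infinitely many of these points, and by Dickson's lemma two of those satisfy $z\le z'$. By changing the center at one of the two, we obtain $h\in\cH$ with $h(z)=1$ and $h(z')=0$, which is impossible. So every class of monotone classifiers on $\nats^d$ is optimistically learnable. The same argument excludes VC-stars for monotone classifiers on any countable well-quasi-order.
\end{example}

\begin{example}\label{ex:star}
Partition $\nats$ into sets $Z_r$ with $|Z_r|=r$, and let $\cH$ consist of the indicators of sets contained in a single $Z_r$. This class has an infinite VC-star with center $0$. It has no infinite Littlestone tree, because one positive example leaves finitely many hypotheses. Thresholds on the real line have an infinite Littlestone tree and no infinite VC-star. So neither configuration implies the other.
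\end{example}

The last example explains why Theorem~\ref{thm:main} quantifies over subclasses. Enlarging a class makes fewer constraints learnable, which can make optimism easier.

\begin{example}\label{ex:all}
Let $\cH=\{0,1\}^{\nats}$. For $\mu\in\bU$, let $D_n$ be the number of distinct points among $n$ draws from $\mu$. A uniformly random target shows that $V_n(\cH,\cU)\ge\E D_n/2$. If the point $x$ is drawn $n_x$ times, then
\[
R_n(\cH,\mu)\le\frac1n\E\sum_x\sqrt{n_x}\le\sqrt{\E D_n/n}\le\sqrt{2V_n(\cH,\cU)/n}.
\]
So every learnable pair $(\cH,\cU)$ has uniform convergence, and $\cH$ is optimistically learnable by Lemmas~\ref{lem:W} and~\ref{lem:regret} below. Yet $\cH$ contains every class on $\nats$. By Example~\ref{ex:star} and Theorem~\ref{thm:main}, some of these are not optimistically learnable.
\end{example}

\section{Concept Classes with No Infinite VC-Star}\label{sec:nostar}

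We first show that, without a VC-star, every learnable pair has uniform convergence. We then give an algorithm that needs nothing more. The starting point is the known necessary condition, whose short proof we include in Appendix~\ref{app:tame}.

\begin{lemma}[\citealp{BK25}]\label{lem:tame}
Every learnable pair is tame.
\end{lemma}

\begin{theorem}\label{thm:structure}
If $(\cG,\cU)$ is tame and does not have uniform convergence, then $\cG$ has an infinite VC-star.
\end{theorem}
\begin{prfsk}
The limit of $\rho_n$ is preserved in some cell of every finite partition of $\cG$. By (T1) we can thus find classes $\cG_1\supseteq\cG_2\supseteq\cdots$ and distributions $\mu_k$ such that $\cG_k$ shatters a constant fraction of a large sample from $\mu_k$, but has tiny diameter under $\mu_1,\dots,\mu_{k-1}$. We draw all the samples independently. Then the hypotheses that shatter later samples all agree on each earlier sample, and this defines the center.

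An early hypothesis may still disagree with the center on later samples. If the disagreement were persistently large, the hypotheses and distributions would form an infinite ordered pattern, which tameness forbids. So it is small, and we remove it by discarding points. The full proof is in Appendix~\ref{app:structure}.
\end{prfsk}

\subsection{Optimistic Online Learning Rule}

Let $N=2^n$. Consider the binary search tree with internal nodes $1,\dots,N-1$ and leaves $0,\dots,N-1$. If $w(i)$ is the largest power of two dividing $i$, then the leaves to the left and to the right of node $i$ are
\[
\Lft(i)=\{i-w(i),\dots,i-1\},\qquad \Rgt(i)=\{i,\dots,i+w(i)-1\}.
\]
There are $\sum_iw(i)=nN/2$ pairs $(i,s)$ with $s\in\Lft(i)$.

The algorithm splits time into blocks, and lays a copy of the tree over the blocks at each offset $a\in\mathbb Z$, so that node $i$ sits on block $a+i$. For a leaf $s$, let $g_{a,s}\in\cG$ minimize the number of errors on the blocks $a+i$ with $s\in\Rgt(i)$. Blocks that do not exist are ignored, and ties are broken by a fixed enumeration of $\cG$.

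\begin{algorithm}[h]
\caption{Optimistic learning rule for a class $\cG$ and a horizon $T\ge4$}\label{alg}
$m\gets\lceil\sqrt T\rceil$, \ $n\gets\lfloor\frac12\log_2T\rfloor$, \ $K\gets\lfloor T/m\rfloor$\;
Split the first $mK$ rounds into consecutive blocks $1,\dots,K$ of length $m$\;
\For{$b=1,\dots,K$}{
Draw $(i,s)$ uniformly among the pairs with $s\in\Lft(i)$\;
Predict with $g_{b-i,s}$ throughout block $b$\;
}
Predict with a fair coin in the remaining rounds\;
\end{algorithm}

If $s\in\Lft(i)\cap\Rgt(i')$, then $i'\le s<i$. So $g_{b-i,s}$ depends only on blocks before $b$. The algorithm makes one call to empirical risk minimization per block and does not refer to $\cU$. Its regret is controlled by
\begin{equation}\label{eq:W}
W_n(\cG,\cU)=\sup\ \frac1N\sum_{i=1}^{N-1}\Big(\sum_{s\in\Lft(i)}\er_{P_i}(g_s)-\sum_{s\in\Rgt(i)}\er_{P_i}(g_s)\Big),
\end{equation}
where the supremum is over $P_1,\dots,P_{N-1}\in\cP(\cU)$ and $g_0,\dots,g_{N-1}\in\cG$.

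\begin{lemma}\label{lem:W}
We have $0\le W_n(\cG,\cU)\le V_n(\cG,\cU)$. If $(\cG,\cU)$ is tame, then $W_n(\cG,\cU)=o(n)$.
\end{lemma}

\begin{lemma}\label{lem:regret}
For every $\cG$, every $\cU$ and every $T\ge4$, Algorithm~\ref{alg} has regret at most
\[
6T\,\frac{W_n(\cG,\cU)}{n}+12T\rho_m(\cG,\cU)+m .
\]
\end{lemma}
\begin{prfsk}
Apply \eqref{eq:W} to one copy of the tree. The terms over $\Lft(i)$ are the errors of the hypotheses with which the algorithm predicts. The terms over $\Rgt(i)$ are the errors of hypotheses on their own training blocks. Up to estimation error, their sum is at most that of any fixed comparator. This bounds a regret in which block $a+i$ has weight $w(i)$, and summing over offsets makes the weights equal.
\end{prfsk}

The two lemmas are proved in Appendices~\ref{app:W} and~\ref{app:regret}.

\section{Concept Classes with an Infinite VC-Star}\label{sec:star}

Inside a large shattered set we can place a problem that is easy if the distribution is known and hard otherwise. We write $\oplus$ for addition modulo two.

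\begin{lemma}\label{lem:plant}
Let $t\ge1$ and $M_t=2^{t^2+2}$. Every set $Z$ of size $2^{M_t}$ carries subsets $C_1,\dots,C_{M_t}$ and distributions $\nu_1,\dots,\nu_{M_t}$ with the following properties.
\begin{itemize}
\item[(i)] $\nu_i(C_j)=2^{-t}$ whenever $i\ne j$.
\item[(ii)] Fix $u:Z\to\{0,1\}$ and $\ell\le t$. Draw $I$ uniformly from $\{1,\dots,M_t\}$, and then draw $\ell$ independent instances from $\nu_I$, labeled by $u\oplus\mathbf 1_{C_I}$. Every learner has expected loss at least $\ell/4$ on these examples.
\end{itemize}
\end{lemma}
\begin{proof}
Identify $Z$ with $\{0,1\}^{M_t}$ and let $C_j=\{z:z_j=1\}$. Under $\nu_i$ the coordinates are independent, coordinate $i$ has mean $1/2$, and the others have mean $2^{-t}$. This gives (i).

For (ii) we may assume $u=0$, since a learner can add $u$ to all labels and predictions. View the instances as the rows of a matrix, and let $y\in\{0,1\}^\ell$ be the labels. Let $Q$ be the law under which all entries are independent with mean $2^{-t}$, and $y$ is uniform and independent of the matrix. Let $q(y)\ge2^{-t^2}$ be the probability under $Q$ that a given column equals a given vector $y$. The true law of the data has density
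\[
L=\frac1{M_t}\sum_{j=1}^{M_t}\frac{\indic{\text{column $j$ equals $y$}}}{q(y)}
\]
with respect to $Q$. Under $Q$ and given $y$, this density has mean $1$ and variance at most $1/(M_tq(y))\le1/4$. The total variation distance $\frac12\E_Q|L-1|$ is therefore at most $1/4$. The loss lies in $[0,\ell]$ and has mean $\ell/2$ under $Q$, so its true mean is at least $\ell/4$.
\end{proof}

A VC-star lets us use one such problem for every $t$, with no interference between them.

\begin{theorem}\label{thm:star}
If $\cH$ has an infinite VC-star, then it has a countable subclass $\cG$ such that:
\begin{itemize}
\item[(i)] for every learner $\Alg$ there is a constraint $\cU$ with $V_T(\cG,\cU)=O(\sqrt T\log T)$ and $\Reg_T(\Alg;\cG,\cU)\ge T/4$ for all $T$;
\item[(ii)] there is a constraint $\cU_*$ such that $(\cG,\cU_*)$ is tame and not learnable.
\end{itemize}
\end{theorem}
\begin{prfsk}
For each $t$, put into $\cU$ the distribution $\nu_i$ of the $t$th problem that is worst for $\Alg$. A learner that knows $\cU$ knows the one hypothesis of each problem that is far from the center. These hypotheses form a class of Littlestone dimension one. For $\cU_*$ we take all distributions of all the problems. See Appendix~\ref{app:star}.
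\end{prfsk}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (a), and let $\cG\subseteq\cH$. By Theorem~\ref{thm:structure}, every tame pair $(\cG,\cU)$ has uniform convergence. By Lemmas~\ref{lem:W} and~\ref{lem:regret}, Algorithm~\ref{alg} has regret $o(T)$ on every such pair. Since learnable pairs are tame (Lemma~\ref{lem:tame}), this proves (b), (c), (d) and the final claim. Conversely, (d) implies (b) by Lemma~\ref{lem:regret} and $W_n\le V_n$. Finally, if (a) fails, then (b) and (c) fail by Theorem~\ref{thm:star}.
\end{proof}

\section{The Cost of Not Knowing the Constraint}\label{sec:cost}

It remains to prove lower bounds for the two middle cases of Theorem~\ref{thm:cost}. In both, we combine a sequence of hard finite problems and give them decreasing probability mass. An informed learner can ignore the problems of small mass. An uninformed learner fails on each problem at a suitable horizon. The proofs are in Appendices~\ref{app:little} and~\ref{app:slow}.

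\begin{lemma}\label{lem:little}
Suppose that $\cH$ has finite VC dimension and infinite Littlestone dimension, and let $p=\alpha/(1-2\alpha)$. For every learner $\Alg$ there is a fast constraint $\cU$ such that $\Reg_T(\Alg;\cH,\cU)\ge T/(2k^p)$ whenever $T=2^k$ with $k\ge1$.
\end{lemma}

\begin{lemma}\label{lem:slow}
Suppose that $\cH$ has infinite VC dimension, and let $r(T)=o(T)$. There is a countable $\cG\subseteq\cH$ such that, for every learner $\Alg$, some constraint $\cU$ has $V_T(\cG,\cU)=O(\sqrt T\log T)$ and $\Reg_T(\Alg;\cG,\cU)\ge r(T)$ for infinitely many $T$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
An infinite VC-star forces infinite VC dimension, which forces infinite Littlestone dimension. So the four cases are exclusive and exhaustive. Case 1 is the bound of \citet{BPS09}. In case 2 we have $\rho_m=O(\sqrt{(\log m)/m})$ by \eqref{eq:sauer} below, and $W_n/n\le V_n/n=O(n^{-\alpha})$ for a fast constraint. Lemma~\ref{lem:regret} then gives the upper bound, and Lemma~\ref{lem:little} gives the lower bound. Case 3 follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:slow}. Case 4 is Theorem~\ref{thm:star}(i).
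\end{proof}

The exact exponent of $\log T$ in case 2 remains open.

\appendix
\section{Omitted Proofs}\label{app}

We use Sauer's lemma and the Hoeffding and bounded differences inequalities. We also use the maximal inequality: the maximum of $M$ centered sub-Gaussian variables with variance factor $v$ has mean at most $\sqrt{2v\ln M}$ \citep{BLM13}. When $\cU$ is fixed, we drop it from the notation.

\subsection{Standard Facts on Rademacher Averages}

\begin{lemma}\label{lem:rad}
Fix $\cU$ and a countable class $\cG$.
\begin{itemize}
\item[(i)] $\rho_n(\cG)$ is nonincreasing in $n$. We write $\rho(\cG)$ for its limit.
\item[(ii)] Every finite partition of $\cG$ has a cell $\cG'$ with $\rho(\cG')=\rho(\cG)$.
\item[(iii)] For every $\delta>0$ there is $c>0$, depending only on $\delta$, with the following property. If $R_n(\cG,\mu)\ge\delta$, then with probability at least $1-e^{-n\delta^2/2}$ a sample from $\mu^n$ contains a set of at least $cn$ distinct points that $\cG$ shatters.
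\item[(iv)] For independent examples $(x_t,y_t)\sim P_t\in\cP(\cU)$,
\[
\E\sup_{g\in\cG}\frac1m\sum_{t=1}^m\big(\er_{P_t}(g)-\indic{g(x_t)\ne y_t}\big)\le4\rho_m(\cG).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) An average of $n+1$ terms is the mean of its $n+1$ leave-one-out averages. Taking suprema and expectations gives $R_{n+1}(\cG,\mu)\le R_n(\cG,\mu)$.

(ii) Changing one pair $(x_i,\sigma_i)$ changes the supremum over a cell by at most $2/n$. After centering, this supremum is thus sub-Gaussian with variance factor $1/n$. With $M$ cells, the maximal inequality gives $\rho_n(\cG)\le\max_{\cG'}\rho_n(\cG')+\sqrt{2\ln M/n}$. Let $n\to\infty$.

(iii) Let $\widehat R$ be the Rademacher average conditional on the sample, and let $d$ be the size of the largest shattered subset of the sample. Sauer's lemma and the maximal inequality give
\begin{equation}\label{eq:sauer}
\widehat R\le\sqrt{2(d/n)\ln(en/d)},
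\end{equation}
where the right side is $0$ if $d=0$. Changing one point changes $\widehat R$ by at most $1/n$, so $\widehat R\ge\delta/2$ with probability at least $1-e^{-n\delta^2/2}$. On this event, \eqref{eq:sauer} bounds $d/n$ from below in terms of $\delta$.

(iv) Since $\indic{g(x)\ne y}=y+(1-2y)g(x)$, symmetrization bounds the left side by $2R'$, where $R'=\E\sup_g\frac1m\sum_t\sigma_tg(x_t)\ge0$. Let $\mu_t$ be the marginal of $P_t$, and let $\mu\in\bU$ be the average of the $\mu_t$. Generate each of $m$ independent draws from $\mu$ by choosing a uniform index $t$ and sampling from $\mu_t$. Keep the first occurrence of each index, and average over the signs of the other occurrences. By Jensen's inequality,
\[
R_m(\cG,\mu)\ge\E\sup_g\frac1m\sum_{t=1}^m\xi_t\sigma_tg(x_t),
\]
where $\xi_t$ indicates that $t$ was chosen, and $(\xi_t)$ is independent of $(x_t,\sigma_t)_t$. All $\xi_t$ have the same mean $1-(1-1/m)^m\ge1/2$. Jensen's inequality in $(\xi_t)$ now gives $R_m(\cG,\mu)\ge R'/2$.
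\end{proof}

\subsection{Proof of Lemma~\ref{lem:tame}}\label{app:tame}
\begin{proof}
For (T1) we use the counting argument of \citet{BI91}. Choose $n$ and a learner with $\Reg_n\le\varepsilon n/8$. Fix $\mu\in\bU$ and draw $n$ independent points from $\mu$. For $g\in\cG$, run the learner on these points labeled by $g$, and let $f_g:\cX\to[0,1]$ be the average of its $n$ prediction functions. Then $\E\|f_g-g\|_{L_1(\mu)}\le\varepsilon/8$, so $\|f_g-g\|_{L_1(\mu)}\le\varepsilon/4$ with probability at least $1/2$.

Take $M$ hypotheses with pairwise distances greater than $\varepsilon/2$. Two of them that label the sample in the same way have the same $f_g$, so they cannot both be within $\varepsilon/4$ of it. Hence $M/2\le2^n$. A maximal such family gives a partition into at most $2^{n+1}$ cells of diameter at most $\varepsilon$.

For (T2), take an $\varepsilon$-tree of depth $D$ and a uniformly random path in it. At each node $v$ of the path, the adversary uses the marginal $\mu_v$ and labels by the function on the next edge. That edge is uniform given the earlier examples and the current instance, so the learner loses at least $\varepsilon/2$ per round in expectation. The function on the last edge loses at most $\varepsilon/3$ per round. Thus $V_D\ge\varepsilon D/6$, which bounds $D$.
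\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}\label{app:structure}

We first record the ordered pattern that tameness forbids.

\begin{lemma}\label{lem:ladder}
Let $(\cG,\cU)$ be tame and $\gamma>0$. There is no infinite sequence $(\mu_k,g_k)\in\bU\times\cG$ such that
\[
\mu_k(g_l\ne g_j)\ge\gamma\quad(l<k<j),\qquad
\mu_k(g_j\ne g_{j'})\le\gamma/3\quad(j,j'>k).
\]
\end{lemma}
\begin{proof}
Suppose that there is one. Let $M=M(\gamma/3)$, $L_0=1$ and $L_{D+1}=(M+1)L_D+1$. We show by induction that any $L_D$ indices give a $\gamma$-tree of depth $D$ that uses only functions with those indices. This contradicts (T2).

The case $D=0$ is trivial. Given $L_{D+1}$ indices, let $k$ be the one with $ML_D$ indices before it and $L_D$ after it. By (T1), some $L_D$ of the earlier indices have their functions in one cell of $\mu_k$-diameter at most $\gamma/3$. The functions of the $L_D$ later indices also have diameter at most $\gamma/3$, and the two groups are at distance at least $\gamma$. Put $\mu_k$ at the root, and label its two edges with one function from each group. Below each edge, attach the tree of depth $D$ given by its group.
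\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
We may assume that $\cG$ is countable. Fix $\delta$ with $0<\delta<\rho(\cG)$, and take $c$ from Lemma~\ref{lem:rad}(iii).

\emph{Step 1: nested classes.} Choose integers $n_k\ge k$ one after another, and then numbers $0<\eta_k\le1/k$, such that each of
\begin{equation}\label{eq:three}
e^{-n_k\delta^2/2},\qquad
(2^{n_k}+1)\,\eta_k\sum_{l<k}n_l,\qquad
e^{-2n_k/k^2}\sum_{l<k}2^{n_l}
\end{equation}
is at most $2^{-k}/4$. We construct classes $\cG=\cG_1\supseteq\cG_2\supseteq\cdots$ and distributions $\mu_k\in\bU$ such that
\[
\rho(\cG_k)=\rho(\cG),\qquad R_{n_k}(\cG_k,\mu_k)\ge\delta,\qquad
\cG_k\text{ has diameter at most $\eta_k$ under each of }\mu_1,\dots,\mu_{k-1}.
\]
Given $\cG_k$, the distribution $\mu_k$ exists because $\rho_{n_k}(\cG_k)\ge\rho(\cG_k)>\delta$. By (T1), $\cG_k$ has a finite partition into cells of diameter at most $\eta_{k+1}$ under each of $\mu_1,\dots,\mu_k$. Let $\cG_{k+1}$ be a cell given by Lemma~\ref{lem:rad}(ii). Finally, fix a function $f_k\in\cG_k$ for every $k$. None of these choices is random.

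\emph{Step 2: independent samples.} Draw independent samples $S_k\sim\mu_k^{n_k}$. For each labeling of $S_k$ realized by $\cG_k$, take the first member of $\cG_k$ that realizes it, in a fixed enumeration. Let $F_k$ be the set of these hypotheses. Then $|F_k|\le2^{n_k}$, and $F_k$ depends on $S_k$ only. Consider three events for each $k$.
\begin{itemize}
\item[(E1)] $F_k$ shatters a set $Y_k$ of at least $cn_k$ distinct points of $S_k$.
\item[(E2)] Every member of $F_k\cup\{f_{k+1}\}$ agrees with $f_k$ on $S_1,\dots,S_{k-1}$.
\item[(E3)] For every $g\in\bigcup_{l<k}F_l$, the fraction of entries of $S_k$ at which $g\ne f_{k+1}$ is at most $\mu_k(g\ne f_{k+1})+1/k$.
\end{itemize}
Their failure probabilities are bounded by the three numbers in \eqref{eq:three}, in order. For (E1) this is Lemma~\ref{lem:rad}(iii). For (E2), condition on $S_k$, note that all the functions involved lie in $\cG_k$, and take a union bound. For (E3), condition on $S_1,\dots,S_{k-1}$ and use Hoeffding's inequality.

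The failure probabilities sum to at most $3/4$. Fix an outcome in which all the events hold. Applying (E2) at the indices $k+1,\dots,j$ shows that
\begin{equation}\label{eq:later}
\text{for $j>k$, every member of $F_j$ agrees with $f_{k+1}$ on $Y_k$.}
\end{equation}

\emph{Step 3: earlier hypotheses on later sets.} For $g\in\cG$, let $\theta_k(g)$ be the fraction of points of $Y_k$ at which $g\ne f_{k+1}$. By a diagonal argument there is an infinite $J\subseteq\nats$ such that $\theta(g)=\lim_{k\in J}\theta_k(g)$ exists for all $g\in\cG$. We claim that
\begin{equation}\label{eq:earlier}
\lim_{l\in J}\ \max_{g\in F_l}\theta(g)=0 .
\end{equation}
Otherwise there are $\beta>0$ and infinitely many $l\in J$ with some $g_l\in F_l$ satisfying $\theta(g_l)>\beta$. Choosing indices among these one at a time, we obtain an infinite set $J'$ such that $\theta_k(g_l)>\beta$ for all $l<k$ in $J'$. For such $l$ and $k$, events (E1) and (E3) give
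\[
\mu_k(g_l\ne f_{k+1})\ge c\beta-1/k .
\]
The function $f_{k+1}$ and all $g_j$ with $j>k$ lie in $\cG_{k+1}$, whose $\mu_k$-diameter is at most $1/k$. Hence, for indices in $J'$,
\[
\mu_k(g_l\ne g_j)\ge c\beta-2/k\quad(l<k<j),\qquad \mu_k(g_j\ne g_{j'})\le1/k\quad(j,j'>k).
\]
After removing finitely many indices, this contradicts Lemma~\ref{lem:ladder} with $\gamma=c\beta/2$. So \eqref{eq:earlier} holds.

\emph{Step 4: the star.} We choose indices $k_1<k_2<\cdots$ in $J$, sets $Z_r\subseteq Y_{k_r}$ of size $r$, and sets $E_r\subseteq F_{k_r}$ of size $2^r$, such that $E_r$ shatters $Z_r$ and $\theta(g)\le8^{-r}$ for $g\in E_r$. Suppose that these are chosen for all $q<r$. Then
\[
\sum_{q<r}\sum_{g\in E_q}\theta(g)\le\sum_{q\ge1}4^{-q}=\frac13 .
\]
By \eqref{eq:earlier} and the definition of $\theta$, every sufficiently large $k_r\in J$ satisfies
\[
|Y_{k_r}|\ge2r,\qquad \max_{g\in F_{k_r}}\theta(g)\le8^{-r},\qquad \sum_{q<r}\sum_{g\in E_q}\theta_{k_r}(g)\le\frac12 .
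\]
Fix such a $k_r$. On at least half of $Y_{k_r}$, all members of $E_1,\dots,E_{r-1}$ agree with $f_{k_r+1}$. Let $Z_r$ consist of $r$ such points. By (E1) we can choose $E_r\subseteq F_{k_r}$ of size $2^r$ that shatters $Z_r$.

For $q\ne r$, every member of $E_q$ agrees with $f_{k_r+1}$ on $Z_r$. This holds by construction if $q<r$, and by \eqref{eq:later} if $q>r$. In particular the sets are disjoint, since at a point of $Z_q\cap Z_r$ the members of $E_q$ would all agree and also take both values. Setting $u=f_{k_r+1}$ on $Z_r$ gives an infinite VC-star.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:W}}\label{app:W}
\begin{proof}
Taking all $g_s$ equal shows $W_n\ge0$. Now fix the $P_i$ and the $g_s$, and draw a uniform leaf $s$. Let $i_1,\dots,i_n$ be the internal nodes on its path. Put $\sigma_j=1$ if $s\in\Lft(i_j)$, and $\sigma_j=-1$ otherwise. These signs are independent and uniform, and $i_j$ is determined by $\sigma_1,\dots,\sigma_{j-1}$. The expression in \eqref{eq:W} equals
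\[
\Delta=\E\sum_{j=1}^n\sigma_j\er_{P_{i_j}}(g_s).
\]
Let the adversary use $P_{i_j}$ in round $j$, with the label flipped if $\sigma_j=1$. Every learner has expected loss $n/2$, while $g_s$ has expected loss $n/2-\Delta$. Hence $\Delta\le V_n$.

Suppose next that the pair is tame. We adapt the experts of \citet{BPS09}, which are indexed by the rounds at which they update. Fix $\varepsilon>0$. For nonempty $\cG'\subseteq\cG$, let $D(\cG')$ be the largest depth of an $\varepsilon$-tree for $(\cG',\cU)$. Put $D=D(\cG)$ and $M=M(\varepsilon/3)$. For each node $i$, let $\mu_i$ be the marginal of $P_i$, and fix a partition of $\cG$ into at most $M$ numbered cells of $\mu_i$-diameter at most $\varepsilon/3$.

Call a cell $C$ \emph{heavy} for $\cG'$ if $\cG'\cap C\neq\emptyset$ and $D(\cG'\cap C)=D(\cG')$. If $f,f'\in\cG'$ lie in heavy cells at node $i$, then $\mu_i(f\ne f')<\varepsilon$. Otherwise we could put $\mu_i$ at a root, put $f$ and $f'$ on its edges, and attach trees of depth $D(\cG')$ from the two cells. This would be a deeper $\varepsilon$-tree for $\cG'$.

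An expert is specified by marking at most $D$ of the steps $1,\dots,n$, each with a cell number. There are at most $(nM+1)^D$ experts. The expert keeps a class $\cG'$, initially $\cG$. At a marked step $j$, it intersects $\cG'$ with the specified cell at node $i_j$, and outputs a member of that cell. At an unmarked step, it outputs a member of $\cG'$ from a heavy cell. Choices follow a fixed rule, and a default member of $\cG$ is used if no choice is available. The output $e_j$ of expert $e$ depends only on $\sigma_1,\dots,\sigma_{j-1}$.

For a given leaf $s$, go through the steps in order. Whenever the cell of $g_s$ is not heavy for the current $\cG'$, mark the step with that cell. Then $g_s$ stays in $\cG'$ and each mark lowers $D(\cG')$, so at most $D$ steps are marked. The resulting expert has $\mu_{i_j}(e_j\ne g_s)\le\varepsilon$ for all $j$. For each fixed expert, $\sum_j\sigma_j\er_{P_{i_j}}(e_j)$ is a sum of martingale differences bounded by $1$. The maximal inequality gives
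\[
\Delta\le\varepsilon n+\E\max_e\sum_{j=1}^n\sigma_j\er_{P_{i_j}}(e_j)\le\varepsilon n+\sqrt{2nD\ln(nM+1)} .
\]
Thus $\limsup_nW_n/n\le\varepsilon$ for every $\varepsilon>0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regret}}\label{app:regret}
\begin{proof}
Fix an adversary and a comparator $g^*\in\cG$. For $1\le b\le K$, let $\er_b$ be the error under the average of the $P_t$ in block $b$, and let $\widehat\er_b$ be the empirical error on that block. For all other integers $b$, put $\er_b=\widehat\er_b=1/2$. Every $\er_b$ is the error under a member of $\cP(\cU)$; in the second case, take fair coin labels.

Fix an offset $a$. By \eqref{eq:W}, for every outcome of the examples,
\begin{equation}\label{eq:tree}
\sum_i\sum_{s\in\Lft(i)}\er_{a+i}(g_{a,s})\le NW_n+\sum_s\ \sum_{i:\,s\in\Rgt(i)}\er_{a+i}(g_{a,s}).
\end{equation}
Lemma~\ref{lem:rad}(iv) gives $\E\sup_g(\er_b(g)-\widehat\er_b(g))\le4\rho_m$ for every $b$. Also, $g_{a,s}$ minimizes $\sum_{i:\,s\in\Rgt(i)}\widehat\er_{a+i}$, and $\E\,\widehat\er_b(g^*)=\er_b(g^*)$. Therefore, for each $s$,
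\[
\E\sum_{i:\,s\in\Rgt(i)}\er_{a+i}(g_{a,s})\le\sum_{i:\,s\in\Rgt(i)}\big(\er_{a+i}(g^*)+4\rho_m\big).
\]
Substitute this into \eqref{eq:tree}. Since $|\Lft(i)|=|\Rgt(i)|=w(i)$ and $\sum_iw(i)=nN/2$, we get
\[
\sum_i\sum_{s\in\Lft(i)}\E\big[\er_{a+i}(g_{a,s})-\er_{a+i}(g^*)\big]\le NW_n+2nN\rho_m .
\]
Sum over $a=2-N,\dots,K-1$. Terms with $a+i\notin\{1,\dots,K\}$ vanish, and each triple $(b,i,s)$ with $1\le b\le K$ and $s\in\Lft(i)$ appears once. Dividing by $nN/2$ yields
\[
\sum_{b=1}^K\frac2{nN}\sum_i\sum_{s\in\Lft(i)}\E\big[\er_b(g_{b-i,s})-\er_b(g^*)\big]\le(K+N)\Big(\frac{2W_n}n+4\rho_m\Big).
\]
The hypothesis $g_{b-i,s}$ is independent of the examples in block $b$. So $m$ times the left side is the expected excess loss over $g^*$ on the $K$ blocks. Finally, $m(K+N)\le T+2\sqrt T\cdot\sqrt T=3T$, and fewer than $m$ rounds remain.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:star}}\label{app:star}
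\begin{proof}
Let $(Z_r)$ and $u$ form the VC-star, and extend $u$ by $0$ to all of $\cX$. For each $t\ge1$, apply Lemma~\ref{lem:plant} to the set $Z_r$ with $r=2^{M_t}$, obtaining sets $C_{t,j}$ and distributions $\nu_{t,j}$. Choose $g_{t,j}\in\cH$ that equals $u\oplus\mathbf 1_{C_{t,j}}$ on all of $\bigcup_rZ_r$. Let $\cG$ be the set of all $g_{t,j}$.

(i) Fix $\Alg$. By Lemma~\ref{lem:plant}(ii), for each $t$ there is an index $i_t$ such that $\Alg$, with horizon $t$, loses at least $t/4$ on instances from $\nu_{t,i_t}$ labeled by $g_{t,i_t}$. Put $\cU=\{\nu_{t,i_t}:t\ge1\}$. Then $\Reg_T(\Alg;\cG,\cU)\ge T/4$ for all $T$.

To bound $V_T(\cG,\cU)$, we cover $\cG$ by three groups.
\begin{itemize}
\item The functions $g_{t,i_t}$, restricted to $\bigcup_rZ_r$, have Littlestone dimension at most one. Indeed, one can predict with $u$ until the first mistake, whose location identifies $t$. So some learner has regret $O(\sqrt{T\log T})$ against them.
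\item There are $2^{O(\log^2T)}$ functions $g_{t,j}$ with $t\le\log_2T$.
\item Every remaining function has $t>\log_2T$ and $j\ne i_t$. By Lemma~\ref{lem:plant}(i), it is within $1/T$ of $u$ under every member of $\cU$. Its total error is thus within $1$ of that of $u$.
\end{itemize}
Run exponential weights on the learner for the first group, the functions of the second group, and $u$. The regret is $O(\sqrt T\log T)$.

(ii) Let $\cU_*$ consist of all $\nu_{t,j}$. It contains every constraint built in (i), so $V_T(\cG,\cU_*)\ge T/4$. For a finite mixture $\mu=\sum\lambda_{t,j}\nu_{t,j}$ we have $\mu(g_{t,j}\ne u)\le\lambda_{t,j}+2^{-t}$. So the number of $g\in\cG$ with $\mu(g\ne u)\ge\eta$ is at most
\[
B(\eta)=\frac2\eta+\sum_{t:\,2^{-t}>\eta/2}M_t ,
\]
which does not depend on $\mu$. The other functions form a set of diameter at most $2\eta$. This proves (T1).

Consider an $\varepsilon$-tree of depth $D\ge1$ with $\mu$ at the root. One edge at the root carries a function at $\mu$-distance at least $\varepsilon/2$ from $u$. The $2^{D-1}$ paths that start with this edge end in functions at $\mu$-distance at least $\varepsilon/6$ from $u$. These functions are distinct, since any two are at distance at least $\varepsilon/3$ under the distribution at the node where their paths split. Hence $2^{D-1}\le B(\varepsilon/6)$, which proves (T2).
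\end{proof}

\subsection{Proof of Lemma~\ref{lem:little}}\label{app:little}
\begin{proof}
Fix $x_0\in\cX$ and put $a_k=k^{-p}$. For $T=2^k$, take a Littlestone tree of depth $T$ and a uniformly random path $(z_1,b_1),\dots,(z_T,b_T)$ in it. In round $t$, the example is $(z_t,b_t)$ with probability $a_k$, and is otherwise $x_0$ with a fair coin label. Given the earlier examples and the current instance, the label is uniform. So $\Alg$ has expected loss $T/2$. A hypothesis consistent with the path has expected loss $(1-a_k)T/2$. Thus some path forces regret at least $a_kT/2$. Let $A_k$ be its set of points, so that $|A_k|\le2^k$, and put
\[
\cU=\{(1-a_k)\delta_{x_0}+a_k\delta_z:\ z\in A_k,\ k\ge1\}.
\]
This constraint satisfies the stated lower bound.

To see that it is fast, let $\kappa=\lceil T^{1-2\alpha}\rceil$. The set $\{x_0\}\cup A_1\cup\dots\cup A_\kappa$ has at most $2^{\kappa+1}$ points. By Sauer's lemma, $\cH$ realizes $2^{O(\kappa)}$ labelings of it. Choose one hypothesis for each labeling. Every $h\in\cH$ is within $a_\kappa$ of its representative under every member of $\cU$. Exponential weights on the representatives gives $V_T(\cH,\cU)\le O(\sqrt{T\kappa})+T\kappa^{-p}=O(T^{1-\alpha})$.
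\end{proof}

\subsection{Proof of Lemma~\ref{lem:slow}}\label{app:slow}
\begin{proof}
Put $t_0=0$ and $a_1=1$. Recursively, choose an integer $t_k>t_{k-1}$ with $r(t_k)\le a_kt_k/4$, and put $a_{k+1}=2^{-t_k}$. The numbers $a_k$ decrease.

A finite union of classes of finite VC dimension has finite VC dimension. Hence, given a finite set and a class of infinite VC dimension, some labeling of the set is shared by a subclass of infinite VC dimension. Fix $x_0\in\cX$, and choose $u(x_0)$ so that $\cH_1=\{h\in\cH:h(x_0)=u(x_0)\}$ has infinite VC dimension. Given $\cH_k$, choose a set $B_k$ of size $2^{M_{t_k}}$ that it shatters. Define $u$ on $B_k$ so that $\cH_{k+1}=\{h\in\cH_k:h=u\text{ on }B_k\}$ has infinite VC dimension. The members of $\cH_k$ agree on $x_0$ and on the earlier sets, so $B_k$ is disjoint from them. Extend $u$ by $0$ elsewhere.

Apply Lemma~\ref{lem:plant} to $B_k$ with parameter $t_k$, obtaining $C_{k,j}$ and $\nu_{k,j}$. Choose $g_{k,j}\in\cH_k$ equal to $u\oplus\mathbf 1_{C_{k,j}}$ on $B_k$, and let $\cG$ be the set of all $g_{k,j}$.

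Fix $\Alg$ and consider the horizon $t_k$. Draw a uniform index $I$. In each round, with probability $a_k$, draw the instance from $\nu_{k,I}$ and label it by $g_{k,I}$. Otherwise present $x_0$ with a fair coin label. Condition on which rounds are of the first kind and on the coins. If there are $\ell$ such rounds, Lemma~\ref{lem:plant}(ii) shows that $\Alg$ has expected loss at least $\ell/4$ on them, while $g_{k,I}$ has none. On rounds of the second kind, the unconditional expected losses of the two are equal. So some index $i_k$ forces regret at least $a_kt_k/4\ge r(t_k)$. Put
\[
\cU=\{(1-a_k)\delta_{x_0}+a_k\nu_{k,i_k}:k\ge1\}.
\]

It remains to bound $V_T(\cG,\cU)$. Consider the distance from $g_{k,j}$ to $u$ under the $l$th member of $\cU$. It is $0$ if $l<k$, and at most $a_l\le2^{-t_k}$ if $l>k$. If $l=k$, it is at most $a_k$, and at most $2^{-t_k}$ when $j\ne i_k$. So, uniformly over $\cU$, the function $g_{k,i_k}$ is within $a_k=2^{-t_{k-1}}$ of $u$, and the other $g_{k,j}$ are within $2^{-t_k}$ of $u$. Therefore all but $2^{O(\log^2T)}$ members of $\cG$ are within $1/T$ of $u$ under every member of $\cU$. Exponential weights on the exceptions and $u$ has regret $O(\sqrt T\log T)$.
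\end{proof}

\end{document}
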